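# Lower Bounds for Semi-Supervised Learning of Linear Separators, Around Every Target and Under Every Non-Degenerate Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Balcan and Blum, unlabeled data helps because the target is believed to be compatible with the distribution, and on a helpful distribution few hypotheses are. We prove a converse that holds for each distribution separately. Consider linear separators in $R^n$, any distribution under which hyperplanes have probability zero, and any notion of compatibility that depends only on the labels of a constant number of points, as in co-training and graph cuts. Suppose the promised bound on the target's unlabeled error exceeds the best achievable value by $s\le1/2$. Then reaching error $\epsilon\le cs/\log(1/s)$ takes $\Theta(n/\epsilon)$ labels, even if the distribution is known. This is the number needed with no unlabeled data and no promise.

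The result follows from a local theorem for the same distributions. If the learner is told that the target is within distance $t\le 1/2$ of a given separator, then its minimax error with $m\ge n$ labels is $\Theta(\min\{t,n/m\})$, unless $t$ is within a factor $\log(em/n)$ of $n/m$. The logarithm is necessary. For growing $n$ and $m\ge n^4$, the error is $\Omega(n/m)$ for all these distributions and all given separators if and only if $t=\Omega((n/m)\log(m/n))$.

## 1 Introduction

Many methods for learning from labeled and unlabeled data prefer hypotheses that behave consistently on the unlabeled sample. Balcan and Blum [1] gave these methods a common description. A notion of compatibility assigns each hypothesis an *unlabeled error rate*, and the learner believes that the target's rate is at most some $\tau$. The number of labels needed is then bounded in terms of the size of the set of hypotheses that meet this threshold.

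These are upper bounds, and they leave open how much a favorable distribution can save. Worst-case lower bounds do not answer this, since the purpose of the model is to exploit distributions that are not the worst case. One natural hope is that the two kinds of data combine: unlabeled data brings us near the target, and a few labels finish the job.

In this paper we show that, for linear separators, this hope fails on *every* distribution that gives hyperplanes probability zero, apart from a logarithmic range of parameters. We consider notions of compatibility that see a hypothesis only through the labels it assigns. For example,

**Example 1 (linear separator graph cuts [1]):** An example is a pair of points, and a separator is incompatible with the pair if it splits it. Consistency under data augmentation has the same form.

**Example 2 (co-training [5]):** An example has two views, and a pair of separators is incompatible with it if the two disagree. For a lower bound we may reveal the second separator and ask only for the first.

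**Example 3 (a teacher):** We are given a separator $h_0$, and a hypothesis is incompatible with a point if it disagrees there with $h_0$.

In each case, a small change to a hypothesis makes a small change to its unlabeled error. So, if the threshold $\tau$ has any slack, the compatible set contains a ball in the disagreement metric. We therefore ask how hard it is to learn a target from an arbitrary ball of radius $t\le1/2$. Two strategies are immediate. We can ignore the labels and output the center, for error $t$. Or we can ignore the ball and learn from the $m$ labels, for error $n/m$. Writing $\lambda=\ln(em/n)$ for $m\ge n$, we find the following for every non-degenerate distribution and every center.

- If $t\ge\lambda n/m$, ignoring the ball is optimal up to a constant factor.
- If $t\le n/(\lambda m)$, ignoring the labels is optimal up to a constant factor.
- In between, combining the two gains at most a factor $O(\lambda)$.

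For some distributions the gain in the middle range is unbounded, and the first threshold is sharp. That threshold has the order of the classical error bound for an arbitrary consistent hypothesis [6]. So, a promise can improve on the supervised rate only if it is more precise than what uniform convergence already guarantees.

**Relationship to fixed-distribution learning.** Learning with a known distribution was related to $\epsilon$-covers by Benedek and Itai [4]. For linear separators, a lower bound of $\Omega(n/\epsilon)$ was proved by Long [14] for the uniform distribution and by Balcan and Long [2] for log-concave distributions. Those arguments use the fact that disagreement is comparable to angle. No such comparison is available here: the distribution may have gaps, clusters, and structure at many scales around the given center.

Ben-David, Lu and Pál [3] showed that unlabeled data saves at most a constant factor for certain classes on the line. For other classes it saves more [9, 11]; see [10] for recent work on guarantees for each marginal. The closest result in spirit is that of Ţifrea et al. [16]. They show that, for mixtures of two Gaussians, semi-supervised learning does not improve on the better of the supervised and unsupervised rates. We make no parametric assumption.

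**Outline of results.** In Section 3 we show that small balls have exponentially large covers, which gives the second bullet. The proof uses the Borsuk–Ulam theorem, which has been applied in learning theory to replicability [7]. Section 4 contains the main lower bound. It combines Seidel's proof of the upper bound theorem for polytopes [15] with random sampling in the style of Clarkson and Shor [8]. In Section 5 we construct distributions showing that the logarithm is needed. In Section 6 we return to compatibility and bound both kinds of data.

## 2 A Formal Framework

Let $n\ge2$, and let $C$ be the class of separators $h_w(x)=\mathrm{sign}(w\cdot x)$ with $w\in R^n\setminus\{0\}$. Separators with a threshold in $R^{n-1}$ are included by appending a constant coordinate. For a distribution $D$, write $d(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]$ and $B(h_0,t)=\{h\in C:d(h,h_0)\le t\}$.

**Definition 1** *$D$ is non-degenerate if $\Pr_{x\sim D}[w\cdot x=0]=0$ for every $w\neq0$.*

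Every distribution with a density is non-degenerate. For non-degenerate $D$, any $n$ independent points are almost surely linearly independent, and $w\mapsto h_w$ is continuous with respect to $d$.

An *example* $z$ contains $q$ points $x_1,\dots,x_q$, each with marginal $D$, and possibly other data. The points within an example may be dependent, but distinct examples are independent. A labeled example reveals the target's labels on all $q$ points. In Example 1 we have $q=2$, after putting each pair in random order. In the other two examples $q=1$.

**Definition 2** *A notion of compatibility $\chi(h,z)\in[0,1]$ is label-based if it depends on $h$ only through $h(x_1),\dots,h(x_q)$. As in [1], let $err_{unl}(h)=1-E_z[\chi(h,z)]$ and $C_\chi(\tau)=\{h\in C:err_{unl}(h)\le\tau\}$.*

**Definition 3** *For a class $F$, let $R(F,m)$ be the infimum, over learners given $m$ labeled examples, of the largest expected error over targets in $F$. The learner knows the distribution of examples, may be randomized, and may output any measurable classifier.*

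Knowing the distribution is at least as useful as any amount of unlabeled data. The one-inclusion algorithm [13] has expected error at most $v/(m+1)$ on any class of VC-dimension $v$. Hence
$$R(B(h_0,t),m)\le\min\{t,\;n/m\}.\tag{1}$$

Throughout, $h_0=h_{w_0}$ is a separator, and $c$ denotes a positive universal constant whose value may change. Subscripts indicate dependence on other parameters.

## 3 $\epsilon$-Cover-based Lower Bounds

We begin with a bound that applies to any class and any distribution. An $\epsilon$-cover may consist of arbitrary classifiers. We use two known facts.

- (Borsuk–Ulam) Every continuous odd map from the sphere $S^k$ to $R^k$ has a zero.
- (Gordon [12]) Let $T$ be a compact set of unit vectors in $R^N$. Let $\Gamma$ be a $k\times N$ matrix and $g$ a vector in $R^N$, both with independent standard Gaussian entries. Then $E\min_{v\in T}\|\Gamma v\|\ge k/\sqrt{k+1}-E\max_{v\in T}g\cdot v$.

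**Theorem 1** *Suppose $f:S^k\to F$ is continuous, with $d(f(u),h_0)\le t$ and $d(f(u),f(-u))\ge\Delta$ for all $u$. If $F$ has an $\epsilon$-cover of size $p$, where $\epsilon<\Delta/2$, then*
$$\ln p\ge\frac{k(\Delta-2\epsilon)^2}{64t^2}.$$
*In particular, if $D$ is non-degenerate and $\epsilon<t\le1/2$, then every $\epsilon$-cover of $B(h_0,t)$ has $\ln p\ge(n-2)(1-\epsilon/t)^2/16$.*

**Proof:** We may assume $k\ge1$. View classifiers as $\{0,1\}$-valued elements of $L^2(D)$, so that squared distance is $d$. Let $g_1,\dots,g_p$ be the cover, after discarding members that cover no $f(u)$. Then $d(g_i,g_l)\le2t+2\epsilon\le4t$.

Fix $\epsilon'\in(\epsilon,\Delta/2)$. Let $G(u)$ be the average of the $g_i$ with weights proportional to $\max\{0,\epsilon'-d(f(u),g_i)\}$. Then $G$ is continuous and $\|G(u)-f(u)\|_1\le\epsilon'$. The map $V(u)=G(u)-G(-u)$ is odd, and its values lie in the convex hull of the vectors $g_i-g_l$.

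Put $W=f(u)-f(-u)$. Since $|W|\le1$, we have $\langle V(u),W\rangle\ge\Delta-2\epsilon'$. Since $\|W\|\le\sqrt{2t}$, this gives $\|V(u)\|\ge(\Delta-2\epsilon')/\sqrt{2t}$.

Let $T=\{V(u)/\|V(u)\|\}$, a compact subset of the span of the $g_i$. By Borsuk–Ulam, every linear map to $R^k$ vanishes somewhere on $T$. Gordon's inequality and the usual bound on the maximum of $p^2$ Gaussians now give
$$\sqrt{k/2}\;\le\;E\max_{v\in T}g\cdot v\;\le\;\frac{\sqrt{2t}}{\Delta-2\epsilon'}\cdot4\sqrt{t\ln p}.$$
Letting $\epsilon'\to\epsilon$ proves the first claim.

For the second, let $u$ be a unit vector orthogonal to $w_0$. The variable $s_u(x)=(u\cdot x)/(w_0\cdot x)$ has no atoms. The separator $h_{u-aw_0}$ differs from $h_0$ exactly where $s_u<a$, up to a null set. Choose $a$ so that this event has probability $t$, and call the separator $f(u)$. It is determined almost everywhere. The separators $f(u)$ and $f(-u)$ flip opposite tails of $s_u$, so their distance is $2t$.

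To check continuity, let $u_i\to u$. Any limit point of the unit normals of the $f(u_i)$ has the form $\alpha u+\beta w_0$ with $\alpha\ge0$, and defines a separator at distance $t$ from $h_0$. Thus $\alpha>0$ and that separator is $f(u)$. Now apply the first claim with $k=n-2$ and $\Delta=2t$. ∎

**Theorem 2** *Let $D$ be non-degenerate and $0<t\le1/2$. If $qmt\ln(e/t)\le cn$, then $R(B(h_0,t),m)\ge t/64$.*

**Proof:** Flipping lower tails of one variable $s_u$, of masses $t/16,2t/16,\dots,t$, gives 16 separators at pairwise distance at least $t/16$. Extend them to a maximal such set $\mathcal P$ in the ball, which is finite by compactness. It is a $(t/16)$-cover, so Theorem 1 gives $\ln|\mathcal P|\ge\max\{\ln16,(n-2)/20\}$.

Choose the target uniformly from $\mathcal P$. Each of the $qm$ labels differs from that of $h_0$ with probability at most $t$. So the data carry at most $qmt\ln(e/t)$ nats of information about the target, which is at most $\frac14\ln|\mathcal P|$ for small $c$. A hypothesis with error less than $t/32$ identifies the target. By Fano's inequality, this has probability at most $1/2$. ∎

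## 4 The Main Lower Bound

Theorem 2 loses a logarithm because a rare label can carry many bits. We now show that the loss disappears when the ball is somewhat larger than the desired error.

**Theorem 3** *Let $D$ be non-degenerate, $h_0\in C$, and $0<t\le1/2$. There is a distribution over targets in $B(h_0,t)$, depending only on $D$, $h_0$ and $t$, with the following property. For every $m$ and every learner given $m$ labeled examples, with probability at least $1-2^{1-n}$ the learner's error is at least*
$$\frac{c}{q^2}\min\left\{\frac nm,\;\frac{t}{\ln(1/t)}\right\}.$$

The target will be a hyperplane through $n-1$ random points, weighted toward $h_0$. If a learner predicts a large test set correctly, then such a target is a vertex of a polytope defined by the learner's own predictions. But a vertex of a polytope can be specified by only half of its tight constraints. This leaves too few descriptions for the learner to succeed often.

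### 4.1 The distribution over targets

Let $k=n-1$, $j=\lceil k/2\rceil$, and $\rho(w)=d(h_w,h_0)$. Let $\pi$ be the law of a unit vector, with random sign, orthogonal to $k$ independent points from $D$. Set
$$r=k\left\lceil\frac{12}{t}\ln\frac1t\right\rceil,\qquad Z=E_{w\sim\pi}\big[(1-\rho(w))^r\big].$$
We draw the target from the distribution $\pi_t$ whose density with respect to $\pi$ is proportional to $(1-\rho)^r\,\mathbf 1[\rho\le t]$.

For the analysis, draw a set $A$ of $r+k$ independent *anchor* points from $D$, and let
$$K=\{w:\;h_0(x)\,w\cdot x\ge0\text{ for all }x\in A\}.$$
Let $K^\circ$ be the same set with strict inequalities. The cone $K$ contains $w_0$. It is almost surely pointed, meaning that it contains no line, because the anchors span $R^n$.

We use a standard fact about extreme rays. A nonzero pointed polyhedral cone, in a space of dimension $i+1$, contains a nonzero vector at which at least $i$ of its inequalities are tight.

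**Lemma 1** $E_\pi\big[(1-\rho)^r\,\mathbf 1[\rho\le t]\big]\ge Z/2$.

**Proof:** Count pairs consisting of $k$ anchors and a unit vector in $K$ orthogonal to them. Almost surely there is at least one, and their expected number is $2\binom{r+k}{k}Z$. Since $(r+k)/k\le13/t^2$, this gives $Z\ge\frac12\big(t^2/(13e)\big)^k$. The event $\rho>t$ contributes at most $e^{-rt}\le t^{12k}$ to $Z$. Its share of $Z$ is therefore at most $2(13e\,t^{10})^k\le1/2$. ∎

### 4.2 Counting the targets that a learner gets right

We need a version of the usual bound on the number of cells of an arrangement.

**Lemma 2** *Let $U$ be a convex set not containing $0$, let $L$ be a subspace of dimension $i+1$, and let $S$ be a finite list of vectors. The number of sign patterns in $\{-1,1\}^S$ realized by vectors in $U\cap L$ is at most the number of sublists $Y\subseteq S$ with $|Y|\le i$ and $U\cap L\cap Y^\perp\ne\emptyset$.*

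**Proof:** Use induction on $|S|$, the empty list being clear. Appending $x$ increases the count by at most the number of old patterns that extend in both ways. By convexity, each of those is realized in $U\cap L\cap x^\perp$. If there is such a pattern, then $L\cap x^\perp$ has dimension $i\ge1$. By induction, the increase is then at most the number of admissible sublists that contain $x$. ∎

Fix a deterministic learner. Let $err(w)$ denote its error when the target is $h_w$, which is also a function of the training examples.

**Lemma 3** *Let $M=qm+r+k$. For every integer $N\ge1$,*
$$E\Big[(1-\rho(w))^{r+k}\,(1-err(w))^N\Big]\le\Big(\frac{4eqM}{N}\Big)^jZ,$$
*where the expectation is over $w\sim\pi$ and the $m$ training examples.*

**Proof:** Let $S$ list the $qm$ points in the training examples. Independently, draw the anchors $A$ and a set $T$ of $N+k$ test points from $D$. For each labeling $\sigma$ of $S$, let $g_\sigma$ be the learner's output.

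Consider pairs $(I,w)$, where $I\subseteq T$ has size $k$ and $w$ is a unit vector orthogonal to $I$. The other points are independent of $I$, so almost surely none of them is orthogonal to $w$. Let $\sigma$ be the labeling of $S$ by $h_w$. Call the pair *good* if $w\in K^\circ$ and $g_\sigma$ agrees with $h_w$ on $T\setminus I$. By linearity of expectation,
$$E[\#\text{good}]=2\binom{N+k}{k}\,E\Big[(1-\rho)^{r+k}(1-err)^N\Big].\tag{2}$$
We bound this number in two steps.

*Step 1: half of $I$ suffices.* For each $\sigma$, let $P_\sigma$ be the cone of vectors $w\in K$ such that
$$\sigma(x)\,w\cdot x\ge0\quad(x\in S),\qquad g_\sigma(x)\,w\cdot x\ge0\quad(x\in T).$$
This cone is pointed, so its cross-section is a polytope in a $k$-dimensional affine space. On each such polytope, fix a linear function that takes distinct values at the vertices.

A good pair $(I,w)$ with labeling $\sigma$ gives a vertex at which exactly the $k$ independent constraints in $I$ are tight. This vertex has $k$ edges, and any $j$ of them span a face. That face is obtained by requiring equality on a subset $I'\subseteq I$ of size $k-j$.

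At least $j$ of the edges go up, or at least $j$ go down. Hence the vertex is the unique lowest point, or the unique highest point, of one of these faces. This is Seidel's argument [15]. It follows that $(I,w)$ is determined by $\sigma$, $I'$ and one bit.

Moreover, $\sigma$ is realized in $K^\circ\cap I'^\perp$, and $I'^\perp$ has dimension $j+1$. By Lemma 2,
$$\#\text{good}\le2\cdot\#\big\{(I',Y):\;Y\subseteq S,\;|Y|\le j,\;K^\circ\cap(I'\cup Y)^\perp\ne\emptyset\big\}.\tag{3}$$

*Step 2: complete to a new vertex using anchors.* Given $(I',Y)$ as in (3), form $Y_1$ by keeping only the first point of $Y$ from each training example. A given $Y_1$ arises from at most $\sum_{i\le j}\binom{qj}{i}\le(eq)^j$ lists $Y$.

The cone $K\cap(I'\cup Y_1)^\perp$ is nonzero and pointed, and it lies in a space of dimension $j+1-|Y_1|$. So it contains a unit vector $w'$ orthogonal to $j-|Y_1|$ anchors. Let $Y'$ consist of $Y_1$ and those anchors, so that $|Y'|=j$. The triple $(I',Y',w')$ determines $(I',Y_1)$.

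There are at most $\binom{N+k}{k-j}\binom Mj$ choices for the indices of $I'$ and $Y'$. For a fixed choice, the $k$ points of $I'\cup Y'$ are independent draws from $D$, because no two come from the same example. They are also independent of the unused anchors, of which there are at least $r$. So the expected number of unit vectors in $K$ orthogonal to them is at most $2Z$. Therefore
$$E[\#\text{good}]\le4(eq)^j\binom{N+k}{k-j}\binom MjZ.\tag{4}$$

Finally,
$$\frac{\binom{N+k}{k-j}\binom Mj}{\binom{N+k}{k}}\le\binom kj\Big(\frac MN\Big)^j\qquad\text{and}\qquad 2\binom kj\le2^k\le4^j.$$
Comparing (2) with (4) proves the lemma. ∎

Notice that we never need the value of $Z$, which depends heavily on the distribution and the center. Anchors, training points and test points all have the same law, so the same factor appears on both sides of the count.

**Proof of Theorem 3:** We may fix the learner's random bits. On the ball, $(1-\rho)^k\ge4^{-j}$. So Lemmas 1 and 3 give
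$$E_{w\sim\pi_t}\big[(1-err(w))^N\big]\le2\,(16eqM/N)^j.$$
Take $N=1400qM$ and $\beta=j/N$. Since $\beta\le1/2$, we have $(1-\beta)^N\ge4^{-j}$. By Markov's inequality,
$$\Pr[err\le\beta]\le2\,(64e/1400)^j\le2\cdot8^{-j}\le2^{-k}.$$
Since $j\ge n/4$ and $M=qm+O\big((n/t)\ln(1/t)\big)$, the value $\beta$ is at least the stated bound. ∎

**Corollary 1** *Let $D$ be non-degenerate, $h_0\in C$, $0<t\le1/2$, $m\ge n$, and $\lambda=\ln(em/n)$. If $t\ge\lambda n/m$ or $t\le n/(\lambda m)$, then*
$$R(B(h_0,t),m)=\Theta_q(\min\{t,n/m\}).$$
*For the remaining values of $t$, we have $R(B(h_0,t),m)=\Omega_q(n/(\lambda m))$.*

**Proof:** The upper bound is (1). In the first case $\ln(1/t)\le\lambda$, and we use Theorem 3. In the second, Theorem 2 applies to the ball of radius $c_qt$ for a small enough $c_q$. The last claim follows by monotonicity in $t$. ∎

## 5 Distributions on which the Two Kinds of Data Combine

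One might expect the logarithms in Corollary 1 to be artifacts of the proofs. We show here that they are not. We place the data on concentric spheres, so that the separators near $h_0$ are arranged approximately like a tree. The model is hyperbolic space, which looks like a tree at large scales in every dimension. In this section $q=1$.

**Theorem 4** *For every $b\ge2$ and $0<t<1/2$, there are a non-degenerate $D$ and a separator $h_0$, with $n=b+1$, such that for all $m$,*
$$R(B(h_0,t),m)\le\frac1{m+1}+\frac{16\,t\,b\ln(5b)}{\ln(1/t)}.$$

**Proof:** We use separators with a threshold on points $y\in R^b$, and $h_0\equiv+1$. Let $J=\lfloor\ln(1/t)/(2b\ln(5b))\rfloor$. If $J=0$, take $D$ uniform on a sphere and output $h_0$. Otherwise set $\eta=2t/J$ and $\alpha_i=(5b)^{-i}$ for $i=1,\dots,J$.

Let $\mu(\alpha)$ be the fraction of $S^{b-1}$ lying in a cap of angle $\alpha$. It is proportional to $\int_0^\alpha\sin^{b-2}\theta\,d\theta$. Concavity of the sine on $[0,\pi]$ gives
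$$\mu(\gamma\alpha)\ge\gamma^{b-1}\mu(\alpha)\qquad(0\le\gamma\le1).\tag{5}$$
A point of *level $i$* is $y=v/\cos\alpha_i$, with $v$ uniform on $S^{b-1}$. Give level $i$ probability $\eta/\mu(\alpha_i)$. By (5), these probabilities sum to at most $2t(\pi/\alpha_J)^{b-1}\le t(5b)^{2Jb}\le1$. Put the remaining mass uniformly on the sphere of radius $1/2$. This distribution is non-degenerate.

By symmetry, a separator whose constant term is not positive is at distance at least $1/2$ from $h_0$. So every target in the ball has the form $\mathrm{sign}(1-u\cdot y)$. Also $\|u\|<1$, since otherwise each level would have negative mass at least $\eta$, for a total of $2t$.

Write $\|u\|=\cos\psi$. A point of level $i$ is negative exactly when $\cos\psi\,\cos\angle(v,u)>\cos\alpha_i$. This requires $\psi<\alpha_i$. In that case the negative points form a cap around $u$ whose angle lies between $\alpha_i-\psi$ and $\alpha_i$. In particular, their mass is at most $\eta$.

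The learner takes a negative example of the largest level $l$ present, say with direction $v$, and outputs $u'=(\cos\alpha_l)\,v$. If there is no negative example, it outputs $h_0$. We bound the error level by level.

- At a level $i<l$, the negative caps of $u$ and $u'$ both contain the cap of angle $\alpha_i-2\alpha_l$ around $v$. By (5), that cap has mass at least $\eta(1-2b\alpha_l/\alpha_i)$. So the error at this level is at most $4b\eta\,\alpha_l/\alpha_i$. These terms sum to at most $\eta$.
- At level $l$ the hypothesis is positive, and the error is at most $\eta$.
- Every other error is a negative point whose level exceeds that of all negative training points. By symmetry among $m+1$ points, this has probability at most $1/(m+1)$.

The expected error is thus at most $2\eta+1/(m+1)$, and $J\ge\ln(1/t)/(4b\ln(5b))$. ∎

So, a single well-placed example can locate the target in all $b$ directions at once. For instance, fix a small $\delta$, let $t\to0$, and take $b\approx\delta\ln(1/t)/\ln\ln(1/t)$. Then $\lceil1/(\delta t)\rceil$ labels give error $O(\delta t)$. Hence the condition of Theorem 2, as a statement about all $n$, is tight up to a $\log\log(1/t)$ factor. We next extend the construction to large $n$.

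**Theorem 5** *For all $2\le b<n$, $0<t\le n^{-2}$ and $m\ge2$, there are a non-degenerate $D$ and a separator $h_0$ with*
$$R(B(h_0,t),m)=O\left(\frac{n}{bm}+\frac{t\,b^2\ln b}{\ln(1/t)}\right).$$

**Proof:** Again use separators with a threshold, and $h_0\equiv+1$. Split the $n-1$ coordinates into $H=\lfloor(n-1)/b\rfloor$ blocks with sizes in $[b,2b)$. Define $D_0$ by choosing a block uniformly, filling it from the distribution of Theorem 4 with radius $2bt$, and setting the other coordinates to zero. The assumptions give $2bt\le4/9$ and $\ln(1/(2bt))=\Omega(\ln(1/t))$.

Suppose first that the data come from $D_0$, and that the target is $\mathrm{sign}(1-u\cdot y)$, at distance at most $2t$ from $h_0$. Call a block *deep* if the distance conditioned on that block exceeds $2bt$. At most $H/b$ blocks are deep.

For each block, train two predictors on half of the sample, and measure their errors under $D_0$ restricted to that block.

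- The rule of Theorem 4 has expected error $O\big(1/m+tb^2\ln b/(H\ln(1/t))\big)$ if the block is not deep.
- The one-inclusion algorithm has expected error $O(b/m)$ in all cases.

Keep the predictor with fewer mistakes on the other half of the sample. If their errors satisfy $e_1\le e_2/3$, then by Chernoff bounds the worse one is kept with probability $O(e^{-cme_2})$. So the selection costs at most a factor 3 and an additive $O(1/m)$. Summing over blocks gives the stated bound.

The distribution $D_0$ may be degenerate, so let $D$ be the law of $y+\xi g$, where $y\sim D_0$, $g$ is standard Gaussian, and $\xi>0$ is small. By symmetry, targets in the ball still have the form $\mathrm{sign}(1-u\cdot y)$.

The norms of these $u$ are bounded independently of $\xi$. Indeed, if some block of $u$ is very large, then $u\cdot y>1$ for nearly half the points of that block. Independently, $u\cdot g\ge0$ with probability $1/2$. The distance from $h_0$ is then at least $1/(5H)>t$.

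For each $u$ we have $\Pr_{D_0}[u\cdot y=1]=0$. So, by compactness, we may choose $\xi$ such that for every target in the ball, the perturbation changes a label with probability at most $\min\{t,m^{-2}\}$. In particular, these targets are within $2t$ of $h_0$ under $D_0$.

The learner replaces each training point and the test point by a draw of $y$ from its conditional law given that point, and proceeds as before. This adds $O(1/m)$ to its expected error. Taking the majority prediction over the draw at the test point makes the classifier deterministic and at most doubles the error. ∎

**Corollary 2** *Let $R^*(n,m,t)$ be the infimum of $R(B(h_0,t),m)$ over non-degenerate $D$ and $h_0\in C$, with $q=1$. Along any sequence with $n\to\infty$, $m\ge n^4$ and $0<t\le1/2$,*
$$R^*(n,m,t)=\Omega\Big(\frac nm\Big)\quad\text{if and only if}\quad t=\Omega\Big(\frac nm\ln\frac mn\Big).$$

**Proof:** One direction is Theorem 3. For the other, pass to a subsequence on which $t=(n/m)\ln(m/n)/\omega$ with $\omega\to\infty$. Eventually $t\le n^{-2}$ and $\ln(1/t)\ge\frac12\ln(m/n)$. Theorem 5 with $b=\min\{n-1,\lfloor\omega^{1/4}\rfloor\}$ then gives error $o(n/m)$. ∎

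## 6 Labeled and Unlabeled Sample Sizes

We now return to compatibility, beginning with the number of labels.

**Theorem 6** *Let $D$ be non-degenerate, and let $\chi$ be label-based on $q$ points. Suppose some separator has unlabeled error at most $\tau-s$, where $0<s\le1/2$. Then*
$$R(C_\chi(\tau),m)\ge c_q\min\left\{\frac nm,\;\frac{s}{\ln(1/s)}\right\}.$$
*In particular, for $\epsilon<c_q\,s/\ln(1/s)$, the number of labeled examples needed for expected error $\epsilon$ is $\Theta_q(n/\epsilon)$, however much unlabeled data is available.*

**Proof:** Let $h_0$ be that separator. By a union bound over the $q$ points, $err_{unl}(h)\le err_{unl}(h_0)+q\,d(h,h_0)$. So $C_\chi(\tau)$ contains $B(h_0,s/q)$, and Theorem 3 applies. The upper bound is that of [13]. ∎

So, no degree of helpfulness in $D$ reduces the cost of learning well below the slack. The logarithm cannot be dropped, since in Example 3 the compatible set is exactly a ball, and Section 5 applies.

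The bound is close to what a very helpful distribution achieves. In Example 1, suppose the two points are independent given the label of a balanced separator $h_0$, as in [1, Section 4.2]. If $h$ is positive on fractions $a$ and $a'$ of the two classes, then $err_{unl}(h)=a(1-a)+a'(1-a')$. So each $h\in C_\chi(\tau)$ is within $\tau$ of $h_0$, of $-h_0$, or of a constant. For $\tau\le1/8$, choosing among these four by empirical error gives expected error at most $\tau+3e^{-cm}$. Thus $O(\log(1/\tau))$ labels give error $O(\tau)$, while each error $\epsilon\le c\tau/\ln(1/\tau)$ requires $\Omega(n/\epsilon)$ labels.

Theorem 1 also bears on the cover bound of [1, Theorem 7]. That bound uses $O(\frac1\epsilon\ln\frac p\delta)$ labels, where $p$ is the size of a smallest $\epsilon$-cover of $C_\chi(\tau+4\epsilon)$. In Example 1 this set contains the ball of radius $2\epsilon$ around the target. So for non-degenerate $D$ and $\epsilon\le1/4$, we always have $\ln p\ge(n-2)/64$, even when $\tau=0$. To show a saving in this example, the radius of the cover must be larger relative to the tolerance on unlabeled error.

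Finally, Theorem 6 does not apply when the target is promised to be perfectly compatible, and one label can then suffice [1]. In that case the cost moves to the unlabeled data, again near every distribution.

**Theorem 7** *In Example 1, let $P$ be a symmetric distribution over pairs, with non-degenerate marginal $D$, under which some separator $h_0$ has unlabeled error zero. Let $m\ge n$. For every learner that sees $m$ pairs in total, labeled or unlabeled, there are a target $h\in C$ and a pair distribution $P_h$ such that:*

1. *$P_h$ has marginal $D$ and is within total variation distance $2(n/m)\ln(em/n)$ of $P$;*
2. *$h$ has unlabeled error zero under $P_h$;*
3. *the learner's expected error is at least $cn/m$.*

**Proof:** Let $t=\min\{1/2,(n/m)\ln(em/n)\}$. For $h\in B(h_0,t)$, define $P_h$ by drawing $(x,x')$ from $P$ and replacing it by $(x,x)$ if $h(x)\ne h(x')$. Replacement has probability at most $2t$, and by symmetry both marginals remain $D$. This gives the first two properties.

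A pair from $P$ with both labels revealed suffices to simulate a labeled or unlabeled pair from $P_h$. So the third property follows from Theorem 3 with $q=2$. ∎

## 7 Conclusions

We have shown that, for linear separators under any non-degenerate distribution, every ball of radius about $\epsilon\log(1/\epsilon)$ is as hard to learn to error $\epsilon$ as the whole class, and that this radius is sharp. Label-based compatibility can therefore locate a target to within its slack, but it saves only a constant factor in labels once the desired error is a logarithmic factor below that slack. The same statements hold after any feature map whose output is non-degenerate.

The assumptions matter. Margin-based compatibility is not label-based, and it can escape these bounds, as the two well-separated clusters discussed in [1] show. Distributions with atoms can escape them as well. Within our setting, we have determined the error only up to a factor $O(\lambda)$ in the range $n/(\lambda m)<t<\lambda n/m$. Finding the largest possible gain in that range remains open.
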